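\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof: }}{\hfill$\square$\par\bigskip}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\bh}{\hat{\beta}_n}

\begin{document}

\title{\bf An Elementary Proof of Asymptotic Normality for M-Estimators
based on Censored Data with Stochastic Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators for censored life-times with covariates are often defined by estimating equations
with Kaplan--Meier weights. Ghosh and Basu (2014) showed that such M-estimators are asymptotically
normal and that the minimum density power divergence estimator is consistent. Their proofs rest on
Stute's limit theorems for Kaplan--Meier integrals, which contain most of the difficulty. In this
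paper we prove both results directly from the definition of the weights. Given the life-times,
censoring is a succession of simple random samples, and three one-line moment calculations then bound
the mean squared error of a Kaplan--Meier integral at every sample size. This bound controls both the
right tail and the remainder in an exact linearization, so that neither martingale theory nor
U-statistics are needed. Arbitrary ties are allowed, and two of the three original moment conditions
are dispensed with.
\end{abstract}

\noindent\textbf{Keywords:} Censored Data; Kaplan--Meier Integral; M-Estimator;
Density Power Divergence; Simple Random Sampling.

\section{Introduction}

In medical and industrial studies a life-time $Y$ is often observed only up to a censoring time $C$,
together with a vector $X\in\mathbb{R}^p$ of covariates. Let $(X_i,Y_i,C_i)$ be independent copies of
$(X,Y,C)$. The data consist of the $X_i$ and of
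$$
Z_i=\min(Y_i,C_i),\qquad \delta_i=I(Y_i\le C_i),\qquad i=1,\ldots,n.
$$
Arrange the $Z_i$ as $Z_{(1,n)}\le\cdots\le Z_{(n,n)}$, with uncensored values first in case of a tie,
and let $X_{[i,n]}$ and $\delta_{[i,n]}$ be the concomitants. Following Kaplan and Meier (1958) and
Stute (1993), one estimates the law $G$ of $(X,Y)$ by the measure $\Gh$ that gives the point
$(X_{[i,n]},Z_{(i,n)})$ the weight
\begin{equation}\label{EQ:W}
W_{in}=\frac{\delta_{[i,n]}}{n-i+1}\prod_{j<i}\left(\frac{n-j}{n-j+1}\right)^{\delta_{[j,n]}}.
\end{equation}
An M-estimator of a vector parameter $\beta$ is a root of $\int\psi(x,y;\beta)\,d\Gh=0$. An important
robust example is the minimum density power divergence estimator (MDPDE) of Basu et al.~(1998).

Without covariates, these estimators were studied under censoring by Wang (1999) and Basu et
al.~(2006). Ghosh and Basu (2014) treated stochastic covariates. Their main result (Theorem 4.4) is the
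asymptotic normality of any consistent M-estimator, and their Theorem 4.6 supplies the consistency for
the MDPDE. Both are obtained by Taylor expansion from two substantial theorems. One is the strong law
of Stute (1993), which builds on the reverse supermartingale argument of Stute and Wang (1993). The
other is the central limit theorem of Stute (1995, 1996), proved by expanding the weights into
U-statistics and a number of remainders; see Gerds et al.~(2017) for a review.

The simplest earlier proof of such a central limit theorem on the whole line that we know is that of
Akritas (2000), for data without covariates. It needs only one moment condition. It relies on the
counting process martingale methods of Gill (1983) and on the identities and inequalities of Efron and
Johnstone (1990). Fern\'andez and Rivera (2020) compare the two approaches and extend the second to
double integrals.

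The present paper replaces these tools by the finite-sample inequality
\begin{equation}\label{EQ:intro}
E\left(\int\phi\,d\Gh-\int\phi\,dG\right)^2\le\frac{16}{n}\int\frac{\phi(x,y)^2}{P(C\ge y)}\,dG ,
\end{equation}
whose proof uses only symmetry and one binomial sum. The inequality yields the law of large numbers,
shows that the single remainder term of our linearization is negligible, and removes the truncation of
the right tail. No result about censored data or empirical processes is assumed, and the only limit
theorem that we import is the classical central limit theorem. We obtain Theorems 4.4 and 4.6 of Ghosh
and Basu (2014) in this way. Their separate statement on almost sure consistency is not needed for
these theorems and is not treated here.

Several ingredients have earlier sources. Our sampling description is a form of the
redistribute-to-the-right construction of Efron (1967). The first moment counterpart of
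(\ref{EQ:intro}), and its use for a weak law, are due to Mauro (1985) in the continuous case without
covariates. Yang (1992) has mean square bounds for the stopped Kaplan--Meier process, but we have not
seen (\ref{EQ:intro}) in the literature. The splitting into a linear term and a bilinear remainder goes
back to Breslow and Crowley (1974), and the integral equation to which we apply it is standard (Gill,
1994). The transform $\phi-m$ used below is that of Ritov and Wellner (1988) and Efron and Johnstone
(1990). The final passage from integrals to estimators is classical.

Section \ref{SEC:prelim} fixes the assumptions and the asymptotic variance. Section \ref{SEC:G} proves
(\ref{EQ:intro}) and deduces the limit theorems for $\Gh$. Section \ref{SEC:M} applies them to general
M-estimators and to the MDPDE, and Section \ref{SEC:concl} concludes.

\section{Preliminary Concepts and Results}\label{SEC:prelim}

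\subsection{The Censoring Scheme}

We write $\mu f=\int f\,d\mu$, and $u=(x,y)$ for a value of $(X,Y)$. An observation $(X,Z,\delta)$ has
generic value $o=(x',z,\delta)$, law $Q$ and empirical law $Q_n$. Let $G_Y$ and $G_C$ be the laws of
$Y$ and $C$, and define the left-continuous functions
$$
S(t)=P(Y\ge t),\qquad K(t)=P(C\ge t),\qquad R(t)=P(Z\ge t).
$$
The following conditions, numbered as in Ghosh and Basu (2014), are in force throughout.
\begin{itemize}
\item[(A1)] $Y$ and $C$ are independent, so that $R=SK$.
\item[(A2)] $P(Y\le C\mid X,Y)=P(Y\le C\mid Y)$.
\item[(A5)] $K(Y)>0$ almost surely.
\end{itemize}
Their versions are slightly stronger: their (A1) also excludes common atoms, and their (A5) asks that
the upper endpoint of $G_C$ be infinite or exceed that of $G_Y$.

By (A1) and (A2), for bounded $f$,
\begin{equation}\label{EQ:ipcw}
E[\delta f(X,Z)]=G(fK).
\end{equation}
Hence the law of $(\delta X,Z,\delta)$ is determined by $G$ and $G_C$. Since $\Gh$ depends only on these
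variables, \emph{we may assume that $C$ is independent of $(X,Y)$} when computing its moments.

From (\ref{EQ:W}) we get, by induction, $(n-i+1)W_{in}=\delta_{[i,n]}(1-\sum_{j<i}W_{jn})$. Thus $\Gh$
has mass at most one and tied uncensored observations have equal weights. Considering the first member
of a tied group, we see that each uncensored observation at time $t$ has weight
\begin{equation}\label{EQ:volterra}
\frac{1-\Gh\{y<t\}}{nR_n(t)},\qquad\mbox{where } R_n(t)=Q_n\{z\ge t\}.
\end{equation}

Put $\|\phi\|_K^2=G(\phi^2/K)$. We call $\phi$ \emph{truncated} if it is bounded and vanishes for
$y>t_0$, for some $t_0$ with $R(t_0)>0$. For any measurable $\phi$ and $\ell\ge2$ the function
$$
\phi_\ell=\phi\,I\big(|\phi|\le\ell,\ R(y)\ge1/\ell\big)
$$
is truncated, because $R$ is left-continuous. Also $\phi_\ell\to\phi$ $G$-almost everywhere, because
$R(Y)>0$ almost surely.

\subsection{The Asymptotic Variance}\label{SEC:var}

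For $G$-integrable $\phi$ let $m(t)=E[\phi(X,Y)\mid Y>t]$, with $m(t)=0$ if $P(Y>t)=0$. Where $K(z)>0$,
put
$$
\gamma_0(z)=\frac1{K(z)}=1+\int_{s<z}d\gamma_0(s),\qquad \gamma_1(z)=m(z)\gamma_0(z),\qquad
\gamma_2(z)=\int_{s<z}m(s)\,d\gamma_0(s),
$$
and define
\begin{equation}\label{EQ:eta}
\eta_\phi=\phi(X,Z)\gamma_0(Z)\delta+\gamma_1(Z)(1-\delta)-\gamma_2(Z)-G\phi,\qquad
\Sigma_\phi=\mathrm{Cov}(\eta_\phi).
\end{equation}
For vector valued $\phi$ we form $\eta_\phi$ componentwise. Note that $\eta_\phi$ is linear in $\phi$.

Let us match this with Ghosh and Basu (2014). In place of $\gamma_0$ they use a function that, by (A1),
equals $\gamma_0^*(z)=\exp\int_{s<z}G_C(ds)/K(s+)$. By (\ref{EQ:ipcw}), their moment condition (A3)
reads $G(\phi^2\gamma_0^{*2}K)<\infty$. The continuous parts of $\log\gamma_0^*$ and $\log\gamma_0$
agree, while at an atom $s$ of $G_C$ they jump by $a=G_C\{s\}/K(s+)$ and by $\log(1+a)$ respectively. So
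$\gamma_0^*\ge\gamma_0$, and \emph{(A3) implies $\|\phi\|_K<\infty$}. We shall not use their other
moment conditions, (A4) and (A6).

If $G_C$ is continuous, then $\gamma_0^*=\gamma_0$, $\gamma_1(z)=\int_{y>z}\phi\,dG/P(Z>z)$ and
$\gamma_2(z)=\int_{s<z}\gamma_1\,dG_C/K$, so that (\ref{EQ:eta}) is exactly their variance. If $G_C$ has
atoms, their printed formula has to be corrected to (\ref{EQ:eta}). For instance, let $Y=2$, let $C$ be
uniform on $\{1,3\}$, let $X$ be standard normal and independent of $C$, and take $\psi=x-\beta$. The
M-estimator is the mean of about $n/2$ of the $X_i$. Its asymptotic variance is $2$, as
(\ref{EQ:eta}) gives, whereas $\gamma_0^*$ would give $e^2/2$.

\section{Properties of $\Gh(x,y)$}\label{SEC:G}

\subsection{A Finite-Sample Inequality}

The idea is to change the sample in one respect: an individual who is the last one under observation
is never lost. The resulting weights have mean one and are negatively correlated, and at most one of
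them differs from its Kaplan--Meier counterpart.

\begin{lemma}\label{LEM:key}
For every $n$ and every $G$-integrable real function $\phi$,
$$
\mbox{\rm(i)}\quad E\,\Gh|\phi|\le G|\phi|,\qquad\qquad
\mbox{\rm(ii)}\quad E(\Gh\phi-G\phi)^2\le 16\,\|\phi\|_K^2/n .
$$
\end{lemma}

\begin{proof}
Condition on all the $(X_i,Y_i)$ and relabel so that $Y_1\le\cdots\le Y_n$. The $C_i$ are still
independent with law $G_C$. Put $Y_0=-\infty$ and $p_k=K(Y_k)/K(Y_{k-1})>0$.

\emph{The sampling scheme.} Start with $A_1=\{1,\ldots,n\}$. In round $k=1,\ldots,n$ let
$B_k=\{j\in A_k: C_j\ge Y_k\}$. If this set is empty and $A_k$ is not, we \emph{rescue} a uniformly
chosen member of $A_k$ and let $B_k$ consist of that member instead. Then put
$A_{k+1}=B_k\setminus\{k\}$. After a rescue nobody else is left, so at most one individual is ever
rescued. With $a_k=|A_k|$ and $b_k=|B_k|$, define
$$
w_i=\prod_{k\le i} I(i\in B_k)\,\frac{a_k}{b_k},
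$$
a factor being zero whenever its indicator is.

If $i$ is censored and never rescued, then $w_i=0$. If $i$ is uncensored, it passes the rounds $k\le i$,
so no rescue occurs in them, $B_k=\{j\ge k:C_j\ge Y_k\}$ and $a_{k+1}=b_k-\delta_k$. For uncensored
$k\le i$, the set $B_k$ consists of $k$ and its successors in the ordering of the $Z$'s (order tied
uncensored values by label). So (\ref{EQ:W}) gives $i$ the weight
$b_i^{-1}\prod_{k<i}(a_{k+1}/b_k)=w_i/n$. Thus $w_i/n$ is the Kaplan--Meier weight of every individual
except the rescued one, whose Kaplan--Meier weight is zero.

\emph{Moments of the weights.} Given the earlier rounds, and if $a_k\ge1$, the set $B_k$ is a simple
random sample from $A_k$ whose size is distributed as $\max\{1,\mathrm{Bin}(a_k,p_k)\}$. This is trivial
if $a_k=1$. If $a_k\ge2$, there has been no rescue, and all that is known about the $C_j$ with
$j\in A_k$ is that $C_j\ge Y_{k-1}$. Write $E_k$ for this conditional expectation. For distinct
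$i,j\in A_k$,
\begin{align*}
E_k\Big[I(i\in B_k)\,\frac{a_k}{b_k}\Big]&=1,\\
E_k\Big[I(i,j\in B_k)\,\frac{a_k^2}{b_k^2}\Big]&=E_k\,\frac{a_k(b_k-1)}{b_k(a_k-1)}\le1,\\
E_k\Big[I(i\in B_k)\,\frac{a_k(a_k+1)}{b_k(b_k+1)}\Big]&=E_k\,\frac{a_k+1}{b_k+1}
\le\sum_{b=0}^{a_k}\binom{a_k+1}{b+1}p_k^{b}(1-p_k)^{a_k-b}\le\frac1{p_k}.
\end{align*}
If $w_i>0$, then $\prod_{k\le i}(1+1/b_k)/(1+1/a_k)\le1+1/b_i\le2$, because $b_k\ge a_{k+1}$. Hence
$$
w_i^2\le2\prod_{k\le i}I(i\in B_k)\,\frac{a_k(a_k+1)}{b_k(b_k+1)}.
$$
Taking expectations one round at a time, starting with the last, we obtain
\begin{equation}\label{EQ:moments}
Ew_i=1,\qquad Ew_iw_j\le1\quad(i\ne j),\qquad Ew_i^2\le\frac{2}{p_1\cdots p_i}=\frac2{K(Y_i)}.
\end{equation}

\emph{The two bounds.} Now remove the conditioning. Let $\phi\ge0$ and
$T=n^{-1}\sum_iw_i\phi(X_i,Y_i)$. Then $\Gh\phi\le T$ and $ET=G\phi$, which proves (i). By
(\ref{EQ:moments}), the off-diagonal terms of $T^2$ have total expectation at most $(G\phi)^2$, and the
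diagonal terms at most $2\|\phi\|_K^2/n$. So $\mathrm{Var}\,T\le2\|\phi\|_K^2/n$. Further,
$(T-\Gh\phi)^2$ is either zero or one of the diagonal terms, so its expectation obeys the same bound.
Therefore $\Gh\phi-G\phi$ has $L^2$ norm at most $2\sqrt2\,\|\phi\|_K/\sqrt n$. For signed $\phi$,
(ii) follows from $\|\phi^+\|_K+\|\phi^-\|_K\le\sqrt2\,\|\phi\|_K$.
\end{proof}

The lemma gives $E|\Gh\phi-G\phi|\le2G|\phi-\phi_\ell|+4\|\phi_\ell\|_K/\sqrt n$. Letting $n\to\infty$
and then $\ell\to\infty$, we obtain the law of large numbers
\begin{equation}\label{EQ:LLN}
E|\Gh\phi-G\phi|\to0\qquad\mbox{whenever } G|\phi|<\infty .
\end{equation}

\subsection{Asymptotic Linearity}

Write $D=\Gh-G$ and $\Delta=Q_n-Q$. We first dispose of the remainder that will appear below. The
dependence between $D$ and $\Delta$ plays no role, as we use only the Cauchy--Schwarz inequality.

\begin{lemma}\label{LEM:rem}
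Let $f(u)$ be truncated, let $g(o)$ be bounded, and let $\prec$ denote either $<$ or $\le$. Then
$$
E\left|\iint f(u)g(o)I(y\prec z)\,D(du)\,\Delta(do)\right|=O(n^{-2/3}).
$$
\end{lemma}

\begin{proof}
Assume $|f|,|g|\le1$ and put $N=\lceil n^{2/3}\rceil\le n$. Cut the line at the $j/N$-quantiles of $Y$
and of $Z$, $0<j<N$. This gives fewer than $4N$ cells $J$, each of which is a point or an open interval
having probability at most $1/N$ under both laws. Let $f_J=fI(y\in J)$. By Lemma \ref{LEM:key},
$Df_J$ has $L^2$ norm at most $c\sqrt{G_Y(J)/n}$, where $c=4/\sqrt{K(t_0)}$.

Let $g_J(o)=g(o)I(t\prec z\mbox{ for all }t\in J)$. If the integrand is replaced by
$\sum_Jf_J(u)g_J(o)$, the expectation is at most
$$
\sum_JE|Df_J\cdot\Delta g_J|\le\frac cn\sum_J\sqrt{G_Y(J)}\le\frac{2c\sqrt N}{n}.
$$
The replacement changes the integrand only when $y$ and $z$ lie in the same open cell. So it changes
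the integral by at most
$$
\sum_{J\ \rm open}(\Gh+G)|f_J|\cdot(Q_n+Q)\{z\in J\}.
$$
Here each factor has $L^2$ norm at most $2/N+c/\sqrt{nN}\le(2+c)/N$, so the sum has expectation
$O(1/N)$. Both $\sqrt N/n$ and $1/N$ are $O(n^{-2/3})$.
\end{proof}

\begin{proposition}\label{PROP:CLT}
If $\|\phi\|_K<\infty$, then $E\eta_\phi=0$, $E\eta_\phi^2\le16\|\phi\|_K^2$, and
$$
r_n(\phi):=\sqrt n\,E\big|\Gh\phi-G\phi-Q_n\eta_\phi\big|\to0 .
$$
\end{proposition}

\begin{proof}
\emph{Truncated $\phi$.} In this case $m$ is right-continuous and of bounded variation, vanishes on
$[t_0,\infty)$, and has $m(-\infty)=G\phi$. Define the truncated function $h(u)=(\phi(u)-m(y))/R(y)$ for
$y\le t_0$, and $h(u)=0$ otherwise. The product rule, applied to $m(t)S(t+)=\int_{y>t}\phi\,dG$, shows
that $-S\,dm$ is the $y$-marginal of $(\phi-m)\,dG$. Dividing by $S$ and integrating, we get
\begin{equation}\label{EQ:m}
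m(t)=\int_{y>t}hK\,dG .
\end{equation}
Put $\tilde h(o)=\delta h(x',z)$ and consider the kernel
$$
\kappa(u,o)=h(u)I(y\le z)+\tilde h(o)I(y<z).
$$
By (\ref{EQ:volterra}), $\Gh(hR_n)=Q_n[\tilde h\cdot(1-\Gh\{y<z\})]$. By (\ref{EQ:ipcw}),
$G(hR)=Q[\tilde h\cdot(1-G\{y<z\})]$. In other words,
\begin{equation}\label{EQ:bilinear}
(\Gh\otimes Q_n)\kappa=Q_n\tilde h,\qquad (G\otimes Q)\kappa=Q\tilde h .
\end{equation}

We compute the two partial integrals of $\kappa$. By (\ref{EQ:ipcw}) and (\ref{EQ:m}),
\begin{equation}\label{EQ:p1}
\int\kappa(u,o)\,Q(do)=h(u)R(y)+m(y)=\phi(u).
\end{equation}
Next write $h=hK\cdot(1+\int_{s<y}d\gamma_0(s))$. For $K(z)>0$, Fubini's theorem and (\ref{EQ:m}) give
$$
\int_{y\le z}h\,dG=G\phi-m(z)+\int_{s<z}\big(m(s)-m(z)\big)\,d\gamma_0(s)=G\phi-\gamma_1(z)+\gamma_2(z).
$$
As $\tilde h(o)S(z)=\delta\big(\phi(x',z)\gamma_0(z)-\gamma_1(z)\big)$, it follows that, $Q$-almost
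everywhere,
\begin{equation}\label{EQ:p2}
\tilde h(o)-\int\kappa(u,o)\,G(du)=\tilde h(o)S(z)-\int_{y\le z}h\,dG=\eta_\phi(o).
\end{equation}
In particular $\eta_\phi$ is bounded, and $Q\eta_\phi=0$ by (\ref{EQ:bilinear}).

Now subtract the equations (\ref{EQ:bilinear}), using
$\Gh\otimes Q_n-G\otimes Q=D\otimes Q+G\otimes\Delta+D\otimes\Delta$. With (\ref{EQ:p1}) and
(\ref{EQ:p2}) this gives the exact identity
$$
\Gh\phi-G\phi=Q_n\eta_\phi-(D\otimes\Delta)\kappa .
$$
Lemma \ref{LEM:rem} applies to both terms of $\kappa$, the first with $f=h$, $g=1$, and the second with
$f=I(y\le t_0)$, $g=\tilde h$. Hence $r_n(\phi)\to0$, and $\sqrt n\,D\phi$ converges in law to
$N(0,E\eta_\phi^2)$. Fatou's lemma and Lemma \ref{LEM:key}(ii) then yield
$E\eta_\phi^2\le16\|\phi\|_K^2$.

\emph{General $\phi$.} Formula (\ref{EQ:eta}) involves $m(s)$ only for $s<Y$, where
$|m(s)|\le G|\phi|/S(Y)$. So
$$
|\eta_\phi|\le\gamma_0(Y)\big(|\phi(X,Y)|+2G|\phi|/S(Y)\big).
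$$
Applied to $\phi-\phi_\ell$, this shows that $\eta_{\phi_\ell}\to\eta_\phi$ almost surely. By Fatou's
lemma, $E\eta_\phi^2\le16\|\phi\|_K^2$ therefore holds whenever $\|\phi\|_K<\infty$. Since
$\|\phi-\phi_\ell\|_K\to0$, we get $\eta_{\phi_\ell}\to\eta_\phi$ in $L^2$, and so $E\eta_\phi=0$.
Finally, this bound and Lemma \ref{LEM:key}(ii) give
$$
r_n(\phi)\le r_n(\phi_\ell)+8\|\phi-\phi_\ell\|_K .
$$
Let $n\to\infty$ and then $\ell\to\infty$.
\end{proof}

\section{Asymptotic Properties of the Estimators}\label{SEC:M}

\subsection{Asymptotic Normality of General M-estimators}

Let $\beta\in\mathbb{R}^d$ collect the parameters of the response and of the covariates, and let
$\psi_\beta(u)=\psi(u;\beta)$ take values in $\mathbb{R}^d$. For a family of real functions
$g_\beta(u)$, put $e_\beta=g_\beta-g_{\beta_0}$. The smoothness condition of Ghosh and Basu (2014) is
the following, except that we omit their requirement of continuity in $u$ from (iii) and (iv).
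\begin{itemize}
\item[(A10)] At least one of the following holds, as $\beta\to\beta_0$ or $\epsilon\to0$:
\begin{itemize}
\item[(i)] $\sup_u|e_\beta(u)|\to0$;
\item[(ii)] $G\big(\sup_{|\beta-\beta_0|\le\epsilon}|e_\beta|\big)\to0$;
\item[(iii)] $\|e_\beta\|_v\to0$;
\item[(iv)] $Ge_\beta\to0$ and $\|e_\beta\|_v$ stays bounded;
\item[(v)] $Ge_\beta\to0$, and $\sup_{\beta\in U}|\Gh g_\beta-Gg_\beta|\to0$ in probability as
$n\to\infty$, for some neighborhood $U$ of $\beta_0$.
\end{itemize}
\end{itemize}
The total variation norm, which they do not spell out, is taken in the usual Hardy--Krause sense with
the constant term included. That is, $\|f\|_v$ is the least total variation of a signed measure $\nu$ on
$[-\infty,\infty)^{p+1}$ such that $f(u)=\nu\{v:v\le u\}$. Suprema that are not measurable are treated
in outer probability.

\begin{theorem}[Ghosh and Basu, 2014, Theorem 4.4]\label{THM:main}
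Assume (A1), (A2) and (A5). Suppose that each component of $\psi_{\beta_0}$ has finite norm
$\|\cdot\|_K$ and that $G\psi_{\beta_0}=0$. Let $\psi_\beta$ be differentiable in $\beta$ near
$\beta_0$, with Jacobian $\dot\psi_\beta$ whose entries each satisfy (A10), and let
$\Lambda=G\dot\psi_{\beta_0}$ be finite and non-singular. If $\bh\to\beta_0$ in probability and
$\Gh\psi_{\bh}=0$, or merely $\Gh\psi_{\bh}=o_P(n^{-1/2})$, then
$$
\sqrt n\,(\bh-\beta_0)\ \mathop{\rightarrow}^{\mathcal D}\
N\big(0,\ \Lambda^{-1}\Sigma_{\psi_{\beta_0}}(\Lambda^{-1})^T\big).
$$
\end{theorem}

\begin{proof}
Choose $\epsilon_n\downarrow0$ with $P(|\bh-\beta_0|>\epsilon_n)\to0$. We claim that, for each entry
$g_\beta$ of $\dot\psi_\beta$,
\begin{equation}\label{EQ:unif}
\sup_{|\beta-\beta_0|\le\epsilon_n}|\Gh e_\beta|\to0\quad\mbox{in probability}.
\end{equation}
Under (i) or (iii) this follows from $|\Gh e_\beta|\le\sup|e_\beta|\le\|e_\beta\|_v$. Under (ii) it
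follows from Lemma \ref{LEM:key}(i). Under (v) it is immediate. Under (iv), Fubini's theorem gives
$$
|\Gh e_\beta|\le|Ge_\beta|+\|e_\beta\|_v\,\sup_v|D\{u:u\ge v\}| ,
$$
and the last supremum tends to zero in probability. Indeed, for any $\epsilon>0$, a grid of marginal
quantiles provides finitely many pairs of boxes $B\subset B'$ with $G(B'\setminus B)<\epsilon$ such that
every orthant lies between the members of some pair, and (\ref{EQ:LLN}) applies to each box. This proves
(\ref{EQ:unif}).

By (\ref{EQ:LLN}) and (\ref{EQ:unif}), $\Gh\dot\psi_\beta\to\Lambda$ in probability, uniformly in
$|\beta-\beta_0|\le\epsilon_n$. The mean value theorem, applied to each component separately, gives
$$
o_P(n^{-1/2})=\Gh\psi_{\bh}=\Gh\psi_{\beta_0}+\big(\Lambda+o_P(1)\big)(\bh-\beta_0).
$$
By Proposition \ref{PROP:CLT} and the classical central limit theorem, $\sqrt n\,\Gh\psi_{\beta_0}$
converges in law to $N(0,\Sigma_{\psi_{\beta_0}})$. The result follows from Slutsky's lemma.
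\end{proof}

By Section \ref{SEC:prelim}, the original hypotheses imply ours. The transpose in the covariance matrix
is missing from the original statement; it matters only when $\Lambda$ is not symmetric.

\subsection{Properties of the MDPDE}

Let $f_\beta(u)$ be the joint model density of $(X,Y)$. For a tuning parameter $\alpha>0$ put
$$
V_\beta(u)=\int f_\beta^{1+\alpha}-\frac{1+\alpha}{\alpha}f_\beta(u)^\alpha ,
$$
and for $\alpha=0$ put $V_\beta=-\log f_\beta$. The MDPDE has objective function $H_n(\beta)=\Gh V_\beta$
and is the M-estimator with $\psi_\beta=\nabla V_\beta/(1+\alpha)$. The model need not contain $G$, and
$\beta_0$ now denotes the best fitting parameter, which minimizes $GV_\beta$. We use the following
consequences of conditions (D1)--(D5) of Ghosh and Basu (2014).
\begin{itemize}
\item[(D)] On an open ball about $\beta_0$, the map $\beta\mapsto V_\beta(u)$ is three times
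differentiable for $G$-almost all $u$, with third derivatives bounded by a $G$-integrable function of
$u$. On this ball $\int f_\beta^{1+\alpha}$ is three times differentiable, and $GV_\beta$ may be
differentiated twice under the integral sign. The matrix $J=G\nabla^2V_{\beta_0}$ is finite and
non-singular.
\end{itemize}
Those authors also write the objective function with $\int f_\beta^{1+\alpha}$ outside the weighted sum,
that is, as $H_n^*(\beta)=H_n(\beta)+(1-\Gh1)\int f_\beta^{1+\alpha}$. The two forms differ when the
largest observation is censored. Their normality statement concerns roots of $\Gh\psi_\beta=0$, and
hence $H_n$, but we treat both forms.

\begin{theorem}[Ghosh and Basu, 2014, Theorem 4.6]\label{THM:MDPDE}
Assume (A1), (A2), (A5) and (D). There is a sequence $\bh$, converging in probability to $\beta_0$, that
solves $\nabla H_n=0$ with probability tending to one. If the components of $\psi_{\beta_0}$ have finite
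norm $\|\cdot\|_K$, it satisfies the conclusion of Theorem \ref{THM:main}. The first assertion also
holds for $H_n^*$, and so does the second if $G(1/K)<\infty$.
\end{theorem}

\begin{proof}
As $\beta_0$ is an interior minimum, $G\nabla V_{\beta_0}=0$ and the non-singular matrix $J$ is positive
definite. Let $3c$ be its least eigenvalue. By (D) there is a $G$-integrable $M$ such that, in operator
norm,
\begin{equation}\label{EQ:lip}
\|\nabla^2V_\beta(u)-\nabla^2V_{\beta_0}(u)\|\le M(u)\,|\beta-\beta_0|
\end{equation}
on a closed ball $U$ about $\beta_0$. Take its radius $\rho$ so small that $\rho\,GM<c$. By
(\ref{EQ:LLN}), $\nabla H_n(\beta_0)=o_P(1)$ and, with probability tending to one, all eigenvalues of
$\nabla^2H_n$ exceed $c$ throughout $U$. On this event $H_n$ has a unique minimizer $\bh$ in $U$, and
$$
0\ge H_n(\bh)-H_n(\beta_0)\ge-|\nabla H_n(\beta_0)|\,|\bh-\beta_0|+\tfrac c2|\bh-\beta_0|^2 .
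$$
Thus $|\bh-\beta_0|\le2|\nabla H_n(\beta_0)|/c=o_P(1)$. With probability tending to one, $\bh$ is
therefore interior to $U$ and solves $\nabla H_n=0$. Since (\ref{EQ:lip}) implies (A10)(ii), Theorem
\ref{THM:main} gives the second assertion.

By (\ref{EQ:LLN}), the first two derivatives of $H_n^*-H_n$ are $o_P(1)$ uniformly on $U$, so the same
argument gives a consistent root of $\nabla H_n^*=0$. For $\phi=1$, formula (\ref{EQ:eta}) gives
$\eta_\phi=0$. If $G(1/K)<\infty$, Proposition \ref{PROP:CLT} thus shows that
$1-\Gh1=o_P(n^{-1/2})$. The root then satisfies $\Gh\psi_{\bh}=o_P(n^{-1/2})$, and Theorem
\ref{THM:main} applies again.
\end{proof}

\section{Conclusion}\label{SEC:concl}

We have derived the asymptotic normality of M-estimators under random censoring with covariates, and
the consistency of the MDPDE, from the three moment relations (\ref{EQ:moments}). These relations hold
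conditionally on the life-times and the covariates, which is why neither covariates nor ties call for a
separate argument. The only moment condition imposed on $\psi_{\beta_0}$ is the one that Akritas (2000)
found sufficient without covariates. In the absence of censoring it reduces to the usual finite second
moment.

\end{document}
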